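\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{statement}{Statement}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{The critical exponent of the zero-mean Poincar\'e inequality on convex domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For $p>2$, we prove that the $L^p$-Poincar\'e inequality for zero-mean functions holds on convex domains of all dimensions, with the constant of an interval of the same diameter, if and only if $p\leq p_*$. Here $p_*\in(2;3)$ is the root of an explicit equation; numerically, $p_*\approx2.87$. For $p>p_*$, thin cones of large dimension are counterexamples, and for $p\geq5$, so are plane trapezoids. As $p\to\infty$, the optimal dimension-free constant for unit diameter is $1-\sqrt{2/p}+O(p^{-1}\ln p)$, asymptotically twice that of the interval.
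\end{abstract}

\section{Introduction}
In 1960, L.~E.~Payne and H.~F.~Weinberger showed that the interval has the largest $L^2$-Poincar\'e constant among convex domains of a given diameter \cite{pw} (see also \cite{beb}). G.~Acosta and R.~G.~Dur\'an obtained the same result in $L^1$ \cite{ad}. To state the general problem, let $K_p$ be the least constant such that
\begin{equation}\label{main}
\|y-\bar y\|_{L^p(\Omega)}\leq K_p\,{\rm diam}(\Omega)\|\nabla y\|_{L^p(\Omega)}
\end{equation}
for every $m\geq1$, every bounded convex domain $\Omega\subset\mathbb{R}^m$ and every $y\in W^{1,p}(\Omega)$. Here $\bar y$ is the mean value, and the gradient is measured in the Euclidean norm. The optimal constant for an interval is \cite{dgs}
\[
\pi_p:=\frac{p\sin(\pi/p)}{2\pi(p-1)^{1/p}}.
\]
We follow the notation of \cite{gz}; many authors write $\pi_p$ for the reciprocal. Thus, $K_1=\pi_1$ and $K_2=\pi_2$.

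J.~Gao and Yu.~Zakharian met this problem while bounding the $L^p$ residuals of physics-informed neural networks \cite{gz}. They needed an $L^p$ version of R.~Verf\"urth's Bramble--Hilbert lemma \cite{ver} and noted that the required zero-mean constant was available only in dimension one. For $p>2$, they therefore replaced $\bar y$ with the nonlinear projection $\mathcal{J}_p(y)={\rm arg}\min_s\|y-s\|_{L^p}$. After this replacement, the constant $\pi_p$ is valid on all convex domains \cite{ent,fnt,val}.

For (\ref{main}) itself, this gives only $\pi_p\leq K_p\leq2\pi_p$. Other upper bounds are due to S.-K.~Chua and R.~L.~Wheeden \cite{cw}; see \cite[Section 2.2]{clv} for a recent account, and \cite{bdz} for $p=\infty$. To our knowledge, $K_p$ has not been found for any finite $p>2$. We study three questions.
\begin{enumerate}
\item For which $p>2$ can the mean value replace $\mathcal{J}_p$ in the Poincar\'e inequality of \cite{gz} with no loss in the constant?
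\item Which domains prevent this for the other exponents?
\item How large does the loss become?
\end{enumerate}

In subsection \ref{sine}, we define an exponent $p_*\in(2;3)$ by an explicit equation. Theorems \ref{upper} and \ref{cones} answer the first question completely:
\[
\text{for }p>2,\qquad K_p=\pi_p\iff p\leq p_*.
\]
The counterexamples of subsection \ref{coness} answer the second. They are thin truncated cones, of large dimension when $p>p_*$ and of any dimension $m\geq2$ when $p\geq5$. For the third, subsection \ref{largess} gives two terms of the asymptotics of $K_p$, which show that $K_p/\pi_p\to2$.

Several of our tools are known. The reduction to a weighted interval goes back to \cite{pw,ls}, and we use it in the form of \cite{fg}. Generalized Pr\"ufer coordinates are standard for the $p$-Laplacian (see \cite{val}). Pairing the two halves of a solution settles the problem for $\mathcal{J}_p$ in \cite{fnt}; this is the case $c=0$ below. A second variation in a Lagrange multiplier detects symmetry breaking in the unweighted Wirtinger inequality \cite{bkn,gn,ggr}, although there it does not occur when the two norms have the same exponent.

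The main difficulty here is that the weight and the multiplier interact, and the upper bound has to be exact to second order in both. In section \ref{upperss}, we use a convexity of the equation to eliminate the multiplier.

\section{Preliminary}
This section defines the critical exponent and reduces (\ref{main}) to a scalar equation of first order. Throughout, $p\geq2$, $n:=p-1$ and $q:=p/n$.

\subsection{Generalized sine and critical exponent}\label{sine}
Let $T:=\int_0^1(1-s^p)^{-1/p}ds=\frac{\pi}{p\sin(\pi/p)}$, so that $\pi_p=(2Tn^{1/p})^{-1}$. Let $S:[-T;T]\to[-1;1]$ be the inverse of $S\mapsto\int_0^S(1-|s|^p)^{-1/p}ds$, and let $C:=(S')^{n}$. Differentiation gives
\begin{equation}\label{ident}
C'=-n|S|^{p-2}S,\qquad CS'=C^q=1-|S|^p,\qquad (SC)'=1-p|S|^p=(S')^p-n|S|^p.
\end{equation}
Hence, on $[0;T]$, the functions $S$ and $SC$ are concave, and
\begin{equation}\label{elem}
\frac{\theta}{T}\leq S\leq\theta,\qquad n\theta+SC=p\int_0^\theta CS'\leq pS.
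\end{equation}
We denote
\[
I_j:=\int_0^TS^2C^jd\theta\quad(j=0,1,2),\qquad J_j:=\int_0^T\theta SC^jd\theta\quad(j=0,1).
\]
Clearly, $I_2<I_1<I_0<J_0$. With $\eta:=1/p$, the Beta integral yields
\begin{equation}\label{gamma}
I_j=\frac{\Gamma(1+3\eta)\,\Gamma((j+1)(1-\eta))}{3\,\Gamma(j+1+(2-j)\eta)}.
\end{equation}

\begin{statement}\label{crit}
There is a number $p_*\in(2;3)$ such that
\[
R(p):=\frac{(p+1)I_1+2\sqrt{pI_0I_2}}{(p-1)^2J_0}
\]
satisfies $R>1$ on $[2;p_*)$, $R(p_*)=1$, and $R<1$ on $(p_*;\infty)$.
\end{statement}
\begin{proof}
For $p=2$, we have $3I_1=J_0=1$, so $R(2)>1$. For $p=3$, we have $(I_0,I_1,I_2)=(\frac12,\frac14,\frac16)$, so $R(3)=I_0/J_0<1$. For $p\geq4$, we have $R<(\sqrt p+1)^2/n^2\leq1$. It remains to show that $R$ strictly decreases on $[2;4]$.

The function $\psi=\Gamma'/\Gamma$ is concave, so (\ref{gamma}) gives
\[
\frac{d\ln I_j}{d\eta}\geq3\psi(1+3\eta)-3\psi\big(j+1+(1-2j)\eta\big).
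\]
By concavity again, the $\eta$-derivatives of $\ln I_1$ and $\ln\sqrt{I_0I_2}$ are both at least $3\psi(1+3\eta)-3\psi(2-\eta)$. This is nonnegative for $\eta\geq\frac14$. Thus, the numerator of $R$ divided by $p+1$ does not increase in $p$.

Next,
\[
\frac{T^2}{2}-J_0=\iint_{0<v<s<1}(1-s)(1-s^p)^{-1/p}(1-v^p)^{-1/p}dv\,ds
\]
decreases in $p$, and $J_0\geq T^2/3$ by (\ref{elem}). Also, $1-\pi\eta\cot\pi\eta\leq4\eta^2$ for $\eta\leq\frac12$, since the left side is a series in $\eta^2$ with positive coefficients and equality holds at $\frac12$. Therefore,
\[
\frac{d\ln J_0}{dp}\geq3\frac{d\ln T}{dp}=-3\eta(1-\pi\eta\cot\pi\eta)\geq-\frac{12}{p^3}.
\]
Finally, $\frac{d}{dp}\ln\frac{n^2}{p+1}=\frac{p+3}{p^2-1}>\frac{12}{p^3}$ for $p\geq2$. Hence, $n^2J_0/(p+1)$ strictly increases.
\end{proof}

\begin{remark}
Expanding $\theta$ in powers of $S$, we get $J_0/I_0=\sum_{j\geq0}\frac{(\eta)_j(3\eta)_j}{j!\,(1+jp)(1+2\eta)_j}$. Numerical summation gives $R(2.85)\approx1.011$, $R(3)\approx0.922$ and $p_*\approx2.87$. The proofs do not use these approximations.
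\end{remark}

\subsection{Exponential weights}
Let $K_p(k)$ be the least constant in $\|u-\bar u\|\leq K_p(k)\|u'\|$, where the $L^p$-norms and the mean are taken on $[0;1]$ with respect to $e^{-kt}dt$.

We use the following case of the localization theorem of M.~Fradelizi and O.~Gu\'edon \cite{fg}. Let $f,g$ be continuous on a compact convex set. Consider the log-concave probability measures $\mu$ on this set with $\int f\,d\mu\geq0$, and assume that one exists. Then $\int g\,d\mu$ is maximized either by a Dirac mass at a point where $f\geq0$, or by a measure with log-affine density on a segment and $\int f\,d\mu=0$.

\begin{lemma}\label{reduction}
$K_p=\sup_{k>0}K_p(k)\geq\pi_p$.
\end{lemma}
\begin{proof}
Denote the supremum by $K$. Reflection and the limit $k\to0$ give $K_p(k)\leq K$ for all real $k$. By (\ref{ident}), the test function $S$ gives $K_p(0)\geq\pi_p$.

To prove $K_p\leq K$, we may assume $K<\infty$, $y\in C^1(\overline\Omega)$ and $\bar y=0$. Take
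\[
f=y,\qquad g=|y|^p-\|y\|_{C(\overline\Omega)}^{p-1}\,y-(K\,{\rm diam}\,\Omega)^p|\nabla y|^p.
\]
Both kinds of maximizers satisfy $\int g\,d\mu\leq0$. Hence, so does the uniform measure on $\Omega$, which is (\ref{main}) with the constant $K$.

Conversely, for $kt_1<m-1$, consider the truncated cone
\begin{equation}\label{cone}
\Omega_\varepsilon=\left\{(t,x')\in(t_0;t_1)\times\mathbb{R}^{m-1}\ \Big|\ |x'|<\varepsilon\left(1-\frac{kt}{m-1}\right)\right\}.
\end{equation}
Its diameter tends to $t_1-t_0$ as $\varepsilon\to0$. For functions of $t$ alone, (\ref{main}) becomes an inequality with the weight $(1-\frac{kt}{m-1})^{m-1}$. Taking $(t_0;t_1)=(0;1)$ and $m\to\infty$, we get $K_p\geq K_p(k)$.
\end{proof}

\subsection{Arcs and their energy}
The Euler--Lagrange equation of the weighted problem will take the form
\begin{equation}\label{sys}
u'=|F|^{q-2}F,\qquad F'=n\left(c+\kappa F-|u|^{p-2}u\right).
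\end{equation}
Here the weight is $e^{-n\kappa t}$ with $\kappa>0$, and $c\in\mathbb{R}$ is the multiplier of the zero-mean constraint. Put
\[
E:=|F|^q+|u|^p-pcu,\qquad H:=E-\kappa uF,\qquad D:=H+ncu.
\]
Direct differentiation gives
\begin{equation}\label{derivs}
E'=p\kappa|F|^q,\quad H'=n\kappa D,\quad(He^{-n\kappa t})'=n^2\kappa cu\,e^{-n\kappa t},\quad(De^{-n\kappa t})'=ncu'e^{-n\kappa t}.
\end{equation}

\begin{definition}
An \textit{arc} is a $C^1$ solution of (\ref{sys}) on $[t_0;t_1]$ with $F>0$ inside, $F(t_0)=F(t_1)=0$ and $E(t_0)>0$. Its \textit{increment} is
\[
\Lambda:=\frac{1}{n\kappa}\ln\frac{E(t_1)}{E(t_0)}.
\]
\end{definition}

\begin{lemma}\label{arc}
For every arc, $\Lambda=\ell(T)-\ell(-T)$, where $\ell\in C^1([-T;T])$, $\ell(0)=0$, $X:=\ell'>0$, and
\begin{equation}\label{scalar}
(1-a)X=1+pcSe^{-b\ell}X^{1/p},\qquad a:=\kappa SC,\quad b:=\frac{n^2\kappa}{p}.
\end{equation}
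Here the arc is normalized by a scaling $(u,F,c)\mapsto(\gamma u,\gamma^nF,\gamma^nc)$, $\gamma>0$, so that $F=1$ at the zero of $u$.
\end{lemma}
\begin{proof}
At $t_0$, the inequalities $F'\geq0$ and $E>0$ read $|u|^{p-2}u\leq c$ and $u(|u|^{p-2}u-pc)>0$. They force $u(t_0)<0$. Similarly, $u(t_1)>0$. So $u$ has exactly one zero.

The function $He^{-n\kappa t}$ is positive at this zero and at both ends, and it is monotone in between. Hence, $H>0$. If $c\geq0$, then $D(t_0)>0$ and $De^{-n\kappa t}$ is nondecreasing. If $c<0$, then $D(t_1)>0$ and $De^{-n\kappa t}$ is decreasing. Hence, $D>0$.

Write $u=rS(\theta)$ and $F=r^nC(\theta)$ with $r>0$. With $f:=cr^{-n}+\kappa C$, system (\ref{sys}) becomes
\begin{equation}\label{polar}
\frac{d\theta}{dt}=1-Sf=\frac{D}{r^p},\qquad\frac{d\ln r}{dt}=fS'(\theta).
\end{equation}
Thus, $\theta\in[-T;T]$ can be taken as the variable. Put $\ell:=(n\kappa)^{-1}\ln H$. Since $H=E$ at the ends, $\Lambda=\ell(T)-\ell(-T)$. By (\ref{derivs}), $X=r^p/H$, so $r/H=X^{1/p}e^{-b\ell}$. Dividing $H=r^p(1-a)-pcrS$ by $H$, we get (\ref{scalar}).
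\end{proof}

\section{Sharp inequality up to the critical exponent}\label{upperss}
We show that $\Lambda\geq2T$ for every arc when $2<p\leq p_*$. For $\theta\in[0;T]$, put $\ell_\pm(\theta):=\pm\ell(\pm\theta)$ and $X_\pm:=\ell_\pm'$. Then $\Lambda=\ell_+(T)+\ell_-(T)$, and
\begin{equation}\label{pair}
(1\mp a)X_\pm=1\pm pcSe^{\mp b\ell_\pm}X_\pm^{1/p}.
\end{equation}

\subsection{Nonpositive multiplier}
\begin{statement}\label{neg}
If $p>2$ and $c\leq0$, then $\Lambda\geq2T$.
\end{statement}
\begin{proof}
Let $\bar\ell:=(\ell_++\ell_-)/2$. If $c=0$, then $a<1$ and $\bar\ell'=1/(1-a^2)\geq1$.

Let $c<0$. We claim that $\bar\ell'\geq1$ at every $\theta>0$ where $n\bar\ell\geq\theta$. Suppose that $\bar\ell'<1$ at such a point, and write $X_-/X_+=1+2d$. Then $(1+d)X_+<1$. Hence, the numbers
\[
\alpha_+:=1-(1-a)X_+,\qquad\alpha_-:=(1+a)X_--1,
\]
which are positive by (\ref{pair}), satisfy $\alpha_+>(a+d)X_+$ and $\alpha_-<(a+d+2ad)X_+$. The last inequality shows that $a+d>0$ even if $d\leq0$. By (\ref{pair}),
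\[
e^{2b\bar\ell}(1+2d)^{1/p}=\frac{\alpha_-}{\alpha_+}<1+\frac{2ad}{a+d}.
\]
If $d\leq0$, the right side is at most $1+2d\leq(1+2d)^{1/p}$, a contradiction. If $d>0$, the right side is at most $1+2\min\{a,d\}$. But $b\bar\ell\geq\kappa\theta/q\geq a/q$, so the left side is at least $(1+2a)^{1/q}(1+2d)^{1/p}$. This is again a contradiction, and the claim follows.

Since $\bar\ell'(0)=1$ and $n>1$, we have $n\bar\ell>\theta$ for small $\theta>0$. At a first point of equality, the claim would give $\bar\ell\geq\theta$, which is impossible. Hence, $\bar\ell'\geq1$ on $[0;T]$.
\end{proof}

\subsection{Positive multiplier}
By (\ref{scalar}), $X$ is a convex function of $cSe^{-b\ell}$. Bounding it below by an affine function gives a differential inequality that is linear in $e^{b\ell}$. In its solution, $c$ appears only as a positive factor.

\begin{statement}\label{pos}
If $2<p\leq p_*$ and $c>0$, then $\Lambda\geq2T$.
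\end{statement}
\begin{proof}
By (\ref{pair}), $0\leq a<1$ on $[0;T]$. Put $\nu:=\frac{p+1}{2p}$, $\rho:=I_2/I_0$, and
\[
s:=\sqrt{p\rho}\,\kappa S,\qquad\xi:=\frac{2s}{p}+2\nu a-b\theta,\qquad W(\theta):=\int_0^\theta\left(a^2-\frac{s^2}{p}\right),\qquad x:=b(\theta+W).
\]
Then $W(T)=0$, and by Statement \ref{crit},
\begin{equation}\label{xi}
\int_0^TS\xi\,d\theta=\frac{\kappa}{p}\left(2\sqrt{pI_0I_2}+(p+1)I_1-n^2J_0\right)\geq0.
\end{equation}

\textit{Step 1: choice of the affine bounds.} Since $p<3$, we have $n^2\leq p+1$. Lemma \ref{bounds} and (\ref{elem}) give
\[
bW\leq\frac{n^2}{4p}\kappa^2S^2a\leq\frac{2\nu}{p}s^2a,\qquad b\theta\leq bTS\leq\frac{2n^2T}{p^{3/2}}s\leq\left(\frac65+\frac2p\right)s.
\]
So Lemma \ref{twopoint} applies wherever $s^2<p/2$. At these points, we take $\tau$, $v_\pm$, $B_\pm$ from that lemma. Elsewhere, we put $\tau:=1$ and $B_\pm:=0$. The functions $\tau$ and $B_\pm$ are bounded and measurable, and
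\begin{equation}\label{gain}
B_+e^{-x}-B_-e^{x}\geq2\xi e^{-\lambda s^2/p}\mathbf{1}_{\{s^2<p/2\}}
\end{equation}
with a constant $\lambda>0$. We claim that
\begin{equation}\label{affine}
X_\pm\geq A_\pm\pm pcSB_\pm e^{\mp b\ell_\pm},\qquad A_\pm:=1+a^2-\frac{s^2}{p}\pm\left(a+a^3+\frac{\tau s^2}{p}\right).
\end{equation}
Indeed, $A_\pm\leq\frac{1}{1\mp a}-\frac{s^2}{p}(1\mp\tau)$. If $s^2<p/2$, apply Lemma \ref{tangent} with $V=(1\mp a)X_\pm$ and $v=v_\pm$, substitute (\ref{pair}), and divide by $1\mp a$. If $s^2\geq p/2$, then $A_+\leq\frac1{1-a}\leq X_+$ and $A_-\leq0<X_-$.

\textit{Step 2: integration.} Let $\mathcal{A}_\pm:=\int_0^\theta A_\pm=\theta+W\pm Q$, where $Q:=\int_0^\theta(a+a^3+\tau s^2/p)$ is nondecreasing. By (\ref{affine}),
\[
\left(e^{b(\ell_+-\mathcal{A}_+)}\right)'\geq bpcSB_+e^{-b\mathcal{A}_+},\qquad\left(e^{-b(\ell_--\mathcal{A}_-)}\right)'\leq bpcSB_-e^{b\mathcal{A}_-}.
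\]
We subtract, integrate, and use (\ref{gain}):
\[
\left(e^{b(\ell_+-\mathcal{A}_+)}-e^{-b(\ell_--\mathcal{A}_-)}\right)\Big|_{\theta=T}\geq2bpc\int_0^TS\xi w\,d\theta,\qquad w:=e^{-bQ-\lambda s^2/p}\mathbf{1}_{\{s^2<p/2\}}.
\]
The function $w$ is nonnegative and nonincreasing. The function $\xi$ is concave with $\xi(0)=0$. So, for some $\theta_0\in[0;T]$, it is nonnegative before $\theta_0$ and nonpositive after. By (\ref{xi}),
\[
\int_0^TS\xi w\,d\theta\geq w(\theta_0)\int_0^TS\xi\,d\theta\geq0.
\]
Therefore, $\ell_+(T)+\ell_-(T)\geq\mathcal{A}_+(T)+\mathcal{A}_-(T)=2T$.
\end{proof}

\subsection{Poincar\'e inequality and Bramble--Hilbert lemma}
\begin{theorem}\label{upper}
If $2<p\leq p_*$, then $K_p=\pi_p$.
\end{theorem}
\begin{proof}
By Lemma \ref{reduction}, it suffices to show $K_p(k)\leq\pi_p$ for $k>0$. By compactness, $K_p(k)$ is attained at a nonzero function $u$ of zero mean. Dilate $[0;1]$ to $[0;L]$ with $L:=n^{-1/p}/K_p(k)$. The weight becomes $e^{-n\kappa t}$ for some $\kappa>0$, and the minimal value of $\|u'\|^p/\|u\|^p$ becomes $n$. The Lagrange multiplier rule gives (\ref{sys}) with $F(0)=F(L)=0$.

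Since $u$ has zero mean, (\ref{derivs}) gives $E(L)=e^{n\kappa L}E(0)$. Also, $E$ is nondecreasing and nonconstant. Hence, $E>0$ on $[0;L]$. Take a component $(t_0;t_1)$ of $\{F\neq0\}$. After changing the sign of $(u,F,c)$ if necessary, the solution on $[t_0;t_1]$ is an arc. By Statements \ref{neg} and \ref{pos},
\[
L=\frac{1}{n\kappa}\ln\frac{E(L)}{E(0)}\geq\Lambda\geq2T.
\]
This means $K_p(k)\leq(2Tn^{1/p})^{-1}=\pi_p$.
\end{proof}

In this range, the linear construction of \cite{ver} can be kept. Let $|D^jy|$ be the Euclidean norm of the array of all $m^j$ derivatives of order $j$.
\begin{corollary}
Let $2<p\leq p_*$, let $\Omega$ be a bounded convex domain, and let $y\in W^{\sigma,p}(\Omega)$. Let $P$ be the polynomial of degree less than $\sigma$ with $\int_\Omega\partial^\iota(y-P)dx=0$ for all $|\iota|<\sigma$. Then
\[
\|D^j(y-P)\|_{L^p(\Omega)}\leq(\pi_p\,{\rm diam}\,\Omega)^{\sigma-j}\|D^\sigma y\|_{L^p(\Omega)},\qquad0\leq j\leq\sigma.
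\]
\end{corollary}
\begin{proof}
We use the Marcinkiewicz--Zygmund argument. For a vector-valued $\mathbf{y}$, apply (\ref{main}) to $\mathbf{y}\cdot\mathbf{g}$, where $\mathbf{g}$ is a standard Gaussian vector, and average the $p$-th powers. Minkowski's inequality in $L^{p/2}$ gives $\mathbb{E}|\nabla(\mathbf{y}\cdot\mathbf{g})|^p\leq|D\mathbf{y}|^p\,\mathbb{E}|g_1|^p$. So (\ref{main}) holds for $\mathbf{y}$ with the same constant. Apply it to the successive derivatives of $y-P$.
\end{proof}

\section{Lower bounds beyond the critical exponent}
\subsection{Thin cones}\label{coness}
\begin{theorem}\label{cones}
Let $p>2$, $m\geq2$ and $\beta:=n^2J_0-(p+1)I_1$. If
\begin{equation}\label{cond}
\beta^2>4pI_0\left(I_2+\frac{nJ_1}{m-1}\right),
\end{equation}
then (\ref{main}) with $\pi_p$ in place of $K_p$ fails on a truncated cone in $\mathbb{R}^m$. Condition (\ref{cond}) holds for all sufficiently large $m$ if $p>p_*$, and for all $m\geq2$ if $p\geq5$. In particular, $K_p>\pi_p$ for every $p>p_*$.
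\end{theorem}
\begin{proof}
\textit{Step 1: an arc of zero mean.} For small $(c,\kappa)$, solve (\ref{polar}) for $r$ and $t$ as functions of $\theta\in[-T;T]$, with $r(0)=1$ and $t(0)=0$. The solution is smooth in $(c,\kappa)$, uniformly in $\theta$. For $\kappa>0$, it is a normalized arc. By (\ref{elem}), up to terms of order $c^2+\kappa^2$,
\[
\ln r=cS+\frac{\kappa}{p}(SC+n\theta),\qquad\frac{dt}{d\theta}=1+cS+\kappa SC,\qquad e^{-n\kappa t}=1-n\kappa\theta.
\]
Hence,
\[
\int_{t_0}^{t_1}ue^{-n\kappa t}dt=4I_0c-\frac{2\beta}{p}\kappa+O(c^2+\kappa^2).
\]
By the implicit function theorem, this integral vanishes for some $c=\frac{\beta\kappa}{2pI_0}+O(\kappa^2)$. Fix this $c$. Then (\ref{derivs}) shows that the length $L:=t_1-t_0$ equals $\Lambda$. Integrating $(uFe^{-n\kappa t})'$, we also get
\begin{equation}\label{rayleigh}
\int_{t_0}^{t_1}\left(|u'|^p-n|u|^p\right)e^{-n\kappa t}dt=0.
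\end{equation}

\textit{Step 2: its length.} Let $z:=cSe^{-b\ell}=cS(1-b\theta)+O(\kappa^3)$. Equation (\ref{scalar}) gives
\[
X=1+a+pz+a^2+(p+1)az+pz^2+O(\kappa^3).
\]
The odd terms vanish on integration over $[-T;T]$, so
\[
\frac L2=T+I_2\kappa^2-\beta c\kappa+pI_0c^2+O(\kappa^3)=T+\left(I_2-\frac{\beta^2}{4pI_0}\right)\kappa^2+O(\kappa^3).
\]

\textit{Step 3: the cone.} Take $y(t,x')=u(t)$ on the cone (\ref{cone}) with $k=n\kappa$. The corresponding weight is
\[
w(t)=\left(1-\frac{n\kappa t}{m-1}\right)^{m-1}=e^{-n\kappa t}\left(1-\frac{n^2\kappa^2t^2}{2(m-1)}+O(\kappa^3)\right).
\]
The mean $\bar u$ with respect to $w$ is $O(\kappa^2)$. Also, $\int|u|^{p-2}uw=O(\kappa)$, since $S$ is odd. So replacing $u$ by $u-\bar u$ changes $\int|u|^pw$ by $O(\kappa^3)$. By (\ref{rayleigh}) and (\ref{ident}),
\[
\int_{t_0}^{t_1}\left(|u'|^p-n|u-\bar u|^p\right)w\,dt=-\frac{n^2\kappa^2}{2(m-1)}\int_{-T}^T\theta^2(SC)'d\theta+o(\kappa^2)=\frac{2n^2J_1}{m-1}\kappa^2+o(\kappa^2).
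\]
Since $\int|u-\bar u|^pw\to2T/p$ as $\kappa\to0$, we conclude that
\[
\frac{(\pi_pL)^p\int|u'|^pw}{\int|u-\bar u|^pw}=1+\frac{p}{T}\left(I_2+\frac{nJ_1}{m-1}-\frac{\beta^2}{4pI_0}\right)\kappa^2+o(\kappa^2).
\]
Under (\ref{cond}), this is less than $1$ for small $\kappa>0$. It remains to take $\varepsilon$ small in (\ref{cone}).

\textit{Step 4: the range of exponents.} If $p>p_*$, then $\beta>2\sqrt{pI_0I_2}$ by Statement \ref{crit}. So (\ref{cond}) holds for large $m$. If $p\geq5$, then $\beta>(n^2-p-1)I_0\geq2pI_0$, while (\ref{elem}) gives $I_2+nJ_1\leq pI_1<pI_0$. So (\ref{cond}) holds for all $m\geq2$.
\end{proof}

\subsection{Large exponents}\label{largess}
\begin{theorem}
As $p\to\infty$, we have $K_p=1-\sqrt{2/p}+O(p^{-1}\ln p)$. In particular, $K_p/\pi_p\to2$.
\end{theorem}
\begin{proof}
We use Lemma \ref{reduction} and write $\epsilon:=k/n$.

For the lower bound, take $k=\sqrt{2n}$ and $u=(e^{\epsilon t}-1)/\epsilon$. Then $\int_0^1|u'|^pe^{-kt}dt\leq e^\epsilon$ and $\bar u\leq1/(k-\epsilon)=\epsilon/2+O(1/p)$. On $[1-1/p;1]$, it follows that $(u-\bar u)e^{-kt/p}\geq1-\epsilon+O(1/p)$. Hence, $K_p\geq p^{-1/p}(1-\sqrt{2/p}+O(1/p))$.

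For the upper bound, let $k>0$, and let $\Phi(t):=(1-e^{-kt})/(1-e^{-k})$. Then
\[
1-\Phi(t)\leq\min\{1-t,e^{-kt}\},\qquad\frac{1}{k+2}\leq\bar t=\int_0^1(1-\Phi)dt\leq\frac12.
\]
We apply H\"older's inequality to $u(x)-\bar u=\int_0^xu'\Phi\,dt-\int_x^1u'(1-\Phi)dt$. Since $0\leq\Phi\leq1$, this gives $K_p(k)^q\leq\sup_xG(x)$, where
\[
G(x):=\int_0^x\Phi e^{\epsilon(t-x)}dt+\int_x^1(1-\Phi)e^{\epsilon(t-x)}dt.
\]
Removing the exponential factor from the second integral changes it by at most $\int_0^1e^{-kt}(e^{\epsilon t}-1)dt\leq1/n$ for $n\geq2$. Let $G_0$ be the resulting expression.

If $x\leq\frac12$, then $G_0\leq x+(1-x)^2/2\leq\frac58$. If $k\leq p^{1/4}$, then $G_0$ is at most the mean of $|x-t|$, which is at most $1-\bar t\leq1-1/(p^{1/4}+2)$. Both bounds are below $1-\sqrt{2/p}$ for large $p$.

In the remaining case, the second integral is $O(1/p)$. The first one increases in $x$, so
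\[
G_0\leq\frac{1-e^{-\epsilon}}{\epsilon}-\frac{e^{-\epsilon}}{k+2}+O(1/p).
\]
If $\epsilon\geq4/\sqrt p$, this is at most $1-2/\sqrt p+O(1/p)$. Otherwise, it equals $1-\frac{k+2}{2n}-\frac{1}{k+2}+O(1/p)$, which is at most $1-\sqrt{2/p}+O(1/p)$. Finally, $\pi_p\to\frac12$.
\end{proof}

\section{Conclusion}
For $p>2$, the nonlinear projection in the Poincar\'e inequality of \cite{gz} can be replaced by the mean value, in all dimensions and with the same constant, exactly when $p\leq p_*$. Beyond $p_*$, thin cones are worse than the interval, and the ratio of the constants tends to $2$ as $p\to\infty$.

We have not found a closed form of $K_p$ for $p>p_*$. We also do not know whether (\ref{cond}) is necessary for failure in a fixed dimension $m$.

\begin{appendices}
\section{Auxiliary lemmas}
Here $2\leq p\leq3$, $\nu=\frac{p+1}{2p}\in[\frac23;\frac34]$, and $h(v):=(2v-\nu v^2)/p$.

\begin{lemma}\label{bounds}
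Let $\rho=I_2/I_0$. Then
\[
\rho\geq\frac14,\qquad\int_0^\theta S^2(C^2-\rho)\leq\frac{S^3C}{4}\quad\text{on }[0;T],\qquad\frac{2n^2T}{p^{3/2}}\leq\frac65+\frac2p.
\]
\end{lemma}
\begin{proof}
Let $Y:=C^q$. By (\ref{ident}), $(S^3C)'=S^2((p+2)Y-n)$. So the mean of $Y$ with respect to $S^2d\theta$ is $\frac{n}{p+2}$, and Jensen's inequality gives $\rho\geq(1+3/n)^{-2/q}$. By convexity, $2^q\geq4-4(1-1/n)\ln2\geq1+3/n$. Hence, $\rho\geq\frac14$.

The function $S^3C-4\int_0^\theta S^2(C^2-\rho)$ vanishes at $0$ and $T$. Its derivative is $S^2[(p+2)Y-n-4Y^{2/q}+4\rho]$. The bracket is concave in $Y$ and nonnegative at $Y=1$. As $\theta$ increases, it can therefore change sign only from plus to minus. This proves the second inequality.

Both $nT=\frac{\pi/q}{\sin(\pi/q)}$ and $np^{-3/2}$ increase on $[2;3]$. So $2n^2Tp^{-3/2}\leq\frac{16\pi}{27}<\frac65+\frac23$.
\end{proof}

\begin{lemma}\label{tangent}
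If $V>0$ and $v(V-1)\geq0$, then
\[
V\geq1-\frac{v^2}{p}+e^{h(v)}(V-1)V^{-1/p}.
\]
\end{lemma}
\begin{proof}
If $v\leq-\sqrt p$, the right side is nonpositive. Otherwise, write $v=(U-1)/Z$ with $U>0$ and $Z:=\sqrt{(nU+1)/p}$. This is an increasing bijection of $(0;\infty)$ onto $(-\sqrt p;\infty)$. The function $(V-1)V^{-1/p}$ is increasing and concave. Its tangent at $U$ gives
\[
V\geq1-\frac{v^2}{p}+N(V-1)V^{-1/p},\qquad N:=\frac{U^{1+1/p}}{Z^2}.
\]
Differentiation yields $\frac{d\ln N}{dv}=\frac{2Z}{pU}$. Since $Z\leq1+\frac{U-1}{2q}$, we have
\[
Z^2+\nu U(U-1)-UZ\geq\frac{(U-1)^2}{p}\geq0,
\]
that is, $Z/U\geq1-\nu v$. So $\ln N-h(v)$ is nondecreasing and vanishes at $v=0$. Hence, $(N-e^{h(v)})(V-1)\geq0$.
\end{proof}

\begin{lemma}\label{twopoint}
Let $0\leq a<1$, $0\leq s<\sqrt{p/2}$, and
\[
\xi\geq2\nu a-\frac65s,\qquad x\leq\frac{2s}{p}+2\nu a-\xi+\frac{2\nu}{p}s^2a.
\]
Put $\delta_+:=0$ if $\xi\geq0$, and $\delta_+:=\min\{s,1\}$ if $\xi<0$. Define
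\[
\omega:=\delta_+(2-\delta_+),\quad\tau:=a+(1-a)\omega,\quad v_\pm:=\pm s\sqrt{(1\mp a)(1\mp\tau)},\quad B_\pm:=\frac{e^{h(v_\pm)}}{(1\mp a)^{2\nu}}.
\]
Then
\[
B_+e^{-x}-B_-e^{x}\geq2\xi e^{-\lambda s^2/p},\qquad\lambda:=\frac{13}{12}\nu+\frac{2}{p+1}.
\]
\end{lemma}
\begin{proof}
The left side decreases in $x$, so we take $x$ equal to its upper bound. Then $B_\pm e^{\mp x}=e^{\pm\xi+g_\pm/p}$, where
\[
g_\pm:=2v_\pm-\nu v_\pm^2-(p+1)\ln(1\mp a)\mp\left(2s+(p+1)a+2\nu s^2a\right).
\]
We have $v_\pm=\pm s(1\mp a)(1\mp\delta_\pm)$, where $\delta_-\geq0$ is defined by $(1+a)\delta_-(2+\delta_-)=(1-a)\omega$. In particular, $\delta_-\leq\min\{\delta_+,\frac12\}$. Substituting $v_\pm$ and expanding the logarithms, we get
\begin{equation}\label{g}
g_+\geq g_0+\frac{p+1}{3}a^3-G_+,\qquad g_-\leq g_0-G_-,
\end{equation}
where
\[
g_0:=\frac{p+1}{2}a^2-2sa-\nu s^2(1+a^2),\qquad G_\pm:=(1-a)\omega s\left(\frac{2}{2\mp\delta_\pm}\mp\nu s(1\mp a)\right).
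\]
Since
\[
\frac{2}{2-\delta_+}-\frac{2}{2+\delta_-}\leq\frac{4\delta_+}{4-\delta_+^2}\leq\frac43s\leq2\nu s,
\]
we have $G_+\leq G_-$, and so $g_+\geq g_-$.

\textit{Case $\xi\geq0$.} Here $G_\pm=0$, and $B_+e^{-x}-B_-e^x\geq2e^{g_+/p}\sinh\xi$. It suffices to show $g_+\geq-\lambda s^2$. This follows from (\ref{g}) and the inequalities
\[
\frac{p+1}{2}a^2-2sa\geq-\frac{2s^2}{p+1},\qquad\nu s^2a^2\leq\nu s^2\left(\frac1{12}+\frac43a^3\right)\leq\frac{\nu s^2}{12}+\frac{p+1}{3}a^3.
\]

\textit{Case $\xi<0$.} Here $B_+e^{-x}-B_-e^x\geq2e^{g_-/p}\sinh\xi\geq2\xi e^{g_-/p+\xi^2/6}$. It suffices to show
\begin{equation}\label{goal}
g_0+\frac p6\xi^2+\lambda s^2\leq G_-.
\end{equation}
From $0<|\xi|\leq\frac65s-2\nu a$, we obtain
\[
\frac{p+1}{2}a^2\leq0.6\,p\,as,\qquad\frac p6\xi^2\leq\frac{ps}{5}|\xi|\leq0.24\,ps^2-0.2(p+1)as.
\]
The quantity $\lambda-\nu+0.24p$ is convex in $p$ and less than $1.3$ at $p=2$ and $p=3$. Also, $0.6p-2-0.2(p+1)\leq-1$. Hence, the left side of (\ref{goal}) is at most $1.3s^2-as-\nu s^2a^2$.

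Next, $\omega(\frac45+\frac23s)\geq1.3s$. For $s\leq1$, this holds because the concave function $(2-s)(\frac45+\frac23s)$ exceeds $1.3$ at $0$ and $1$. For $1\leq s\leq\sqrt{3/2}$, it reduces to $s\leq\frac{24}{19}$, which is true. Therefore,
\[
G_-\geq1.3(1-a)s^2+\nu s^2a(1-a)\omega.
\]
So the right side of (\ref{goal}) exceeds the left one by at least $as(1-1.3s+\nu\tau s)$. This is nonnegative if $s\leq\frac34$. If $s>\frac34$, then $\nu\tau\geq\frac23\cdot\frac{15}{16}=0.625$, and $1-0.675s>0$ because $s\leq\sqrt{3/2}$.
\end{proof}
\end{appendices}

\end{document}
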